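\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Convergence of the Discrete-Time Bouncy Particle Sampler:\\ Exact Conditions and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflective slice sampling is a discrete-time version of the bouncy particle sampler (BPS). Vanetti, Bouchard-C\^ot\'e, Deligiannidis and Doucet proved that it converges weakly to the BPS as the step size $\eps$ vanishes. Their theorem requires bounded velocities and a twice differentiable target with several integrability properties, and it gives no rate. We show that a well-defined BPS is the limit of the discrete scheme if and only if it leaves the target invariant. This covers every density in $W^{1,1}_{\mathrm{loc}}(\R^d)$, with no moment condition on the target or on the velocities. When the potential has a Lipschitz gradient, the error on path space is of exact order $\eps$. For Gaussian velocities we also bound the weak error at time $t$ by a universal multiple of $\eps d^2(1+t)^4$, without convexity or ergodicity assumptions. The bound becomes uniform in time when the BPS converges exponentially in $L^2$, and its order in $\eps$ is optimal.
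\end{abstract}

{\small Keywords:} bouncy particle sampler; piecewise-deterministic Markov process; reflective slice sampling; velocity averaging; weak convergence; weak error.

\section{Introduction}

Markov chain Monte Carlo methods built on piecewise-deterministic Markov processes explore a target distribution by following deterministic trajectories between random events. In the bouncy particle sampler (BPS) \cite{PdW,BVD}, the trajectories are straight lines, and at an event the velocity is reflected in a level set of the target. Simulating the event times exactly calls for problem-specific bounds. Vanetti et al.\ \cite{VBDD} avoid this by working with Markov chains that move in steps of size $\eps$ and are corrected by a generalized Metropolis--Hastings rule. Their Theorem~12 shows that the basic example, reflective slice sampling \cite{Neal}, converges weakly to the BPS as $\eps\to0$.

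That theorem leaves two questions open. The chain is valid for arbitrary targets, so one would like to know for which of them the limit holds. One would also like to know how small $\eps$ must be. The second question is delicate because a small error in a bounce time changes the normal at which the particle reflects, and later bounces may amplify the change. Direct stability arguments therefore give constants that grow exponentially with time and with the speed of the particle.

First, we give necessary and sufficient conditions for convergence (Theorem~\ref{thm:main}). The chain converges exactly when the BPS preserves the target. If the mean bounce rate is locally finite, this happens exactly when the density lies in $W^{1,1}_{\mathrm{loc}}$ and the reflections use its weak gradient. The convergence then also holds in total variation, both for the sequence of events and for the law at a given time.

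Second, we obtain rates for potentials with Lipschitz gradient. The distance between the laws of the two paths is of order $\eps$ (Theorem~\ref{thm:path}). For Gaussian velocities the weak error is of order $\eps$ with a constant that is polynomial in dimension and time (Theorem~\ref{thm:poly}). The proof uses no stability of trajectories. It differentiates the semigroup only in time, along the flow, and with respect to the speed.

Section~\ref{sec:setting} defines the two processes and reviews earlier work. Section~\ref{sec:results} states the results and Section~\ref{sec:disc} discusses their limits. The convergence theorem is proved in Appendix~\ref{app:A} and the error bounds in Appendix~\ref{app:B}.

\section{Continuous-time and discrete-time BPS}\label{sec:setting}

\subsection{BPS}

Let $\cZ=\R^d\times\R^d$, with points $z=(x,v)$. Throughout, $\pi:\R^d\to[0,\infty)$ is a Borel probability density, and $\psi$ is a probability measure on $\R^d$ that is invariant under orthogonal maps and has no atom at the origin.\footnote{Without refreshment, such an atom only adds particles that are at rest in both processes.} We set $\m(\rd z)=\rd x\,\psi(\rd v)$ and $\rho=\pi\m$.

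Let $b:\R^d\to\R^d$ be a Borel vector field. The intended choice is $b=\nabla U$ with $U=-\log\pi$, but for now no relation between $b$ and $\pi$ is assumed. Define $a(z)=\langle b(x),v\rangle$, $\lambda=a_+$ and
\[
\Phi_t z=(x+tv,v),\qquad \cS z=(x,-v),\qquad Rz=(x,R(x)v),\quad R(x)v=v-2\frac{\langle b(x),v\rangle}{|b(x)|^2}b(x),
\]
with $R(x)=I$ where $b(x)=0$. These three maps preserve $\m$, and $a\circ R=a\circ\cS=-a$. We let $R$ and $\cS$ act on functions by composition, and put $\Pi F(x)=\int F(x,v)\psi(\rd v)$.

The BPS $\{Z_t;t\ge0\}$ follows $\Phi$, bounces to $Rz$ at rate $\lambda(z)$, and redraws its velocity from $\psi$ at a constant rate $\gamma\ge0$. Its transition kernels are denoted by $P_t$, and its formal generator is
\[
\cL F=\langle v,\nabla_xF\rangle+\lambda(RF-F)+\gamma(\Pi F-F).
\]
Since $b$ is only measurable, the construction needs a comment. Let $G_t(z)=\exp\{-\int_0^t\lambda(\Phi_sz)\rd s\}$, and call $z$ \emph{admissible} if $t\mapsto G_t(z)$ is continuous on $[0,\infty)$. From an admissible state, the waiting time to the next event has survival function $e^{-\gamma t}G_t(z)$ and density $(\lambda(\Phi_tz)+\gamma)e^{-\gamma t}G_t(z)$. We say that the BPS is \emph{well defined} if, when $Z_0\sim\rho$, almost surely $Z_0$ and the states after all events are admissible and the event times do not accumulate. We write $t_i$ for the event times and $\tau_i=t_i-t_{i-1}$, with $t_0=0$.

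\subsection{Discrete-time BPS}

Let $\eps>0$ with $\eps\gamma\le1$. The proposed bounce is $\Psi=R$ for \emph{inner} reflections and $\Psi=\Phi_\eps R\Phi_\eps$ for \emph{outer} reflections. With $j_\eps(z)=[\pi(x)-\pi(x+\eps v)]_+$, put
\[
p_1=1-\frac{j_\eps}{\pi},\qquad p_2=\frac{\min(j_\eps,\;j_\eps\circ\cS\circ\Psi)}{\pi},\qquad p_3=1-p_1-p_2,
\]
where $p_1=p_2=0$ on $\{\pi=0\}$. The discrete-time BPS of \cite[Section 3.3.3]{VBDD} has the kernel
\[
KF=(1-\eps\gamma)\{p_1\,F\circ\Phi_\eps+p_2\,F\circ\Psi+p_3\,F\circ\cS\}+\eps\gamma\,\Pi F.
\]
We call the four moves a forward move, a bounce, a reversal and a refreshment. The last three are \emph{events}. The maps $\cS\Phi_\eps$, $\cS\Psi$ and the identity are $\m$-preserving involutions, and they preserve $\pi p_1$, $\pi p_2$ and $\pi p_3$ respectively. Hence $K\cS$ is self-adjoint in $L^2(\rho)$, that is,
\begin{equation}\label{eq:skew}
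K^*=\cS K\cS.
\end{equation}
In particular $K$ preserves $\rho$, whatever the field $b$.

We write $\zeta^{(\eps)}(t)$ for the state of the chain after $\lfloor t/\eps\rfloor$ steps, and $k_i$ for the number of forward moves between its events $i-1$ and $i$. For either process, the \emph{mark} $m_i$ of the $i$th event is a symbol $*$ for a bounce, a symbol $\dagger$ for a reversal, and the new velocity for a refreshment.

\subsection{Existing results}

Theorem~12 of \cite{VBDD} states that $\zeta^{(\eps)}$ converges weakly to $Z$ in the Skorokhod space $D_\cZ[0,\infty)$, for inner reflections, $\gamma=0$, compactly supported $\psi$ and initial law $\rho$. Its hypotheses include $U\in C^2$, finite Fisher information, bounded and integrable derivatives of $\pi$ up to order two, and an integrable H\"older constant for $\nabla U$. Sherlock and Thiery \cite{ST} identify the same limit for outer reflections and smooth targets. Monmarch\'e \cite[Theorem 3]{Mon} treats $C^2$ potentials in dimension one by comparing the sequences of events, and we follow him in taking that route.

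Invariance of the BPS is proved in \cite{DGM} for $C^2$ potentials under an integrability condition. Non-differentiable potentials are considered in \cite{GSS}, and piecewise smooth densities, with additional boundary transitions, in \cite{CPWF}.

Bertazzi, Bierkens and Dobson \cite{BBD} give rates for general approximations of piecewise-deterministic processes. They point out that the BPS does not satisfy the assumptions of their Wasserstein bound. Their total variation bound applies to schemes whose event times are not confined to a grid. Bertazzi, Dobson and Monmarch\'e \cite{BDM} prove second-order weak error bounds for unadjusted splitting schemes under regularity hypotheses, and study the rejection rates of adjusted versions. We are not aware of an earlier rate of convergence for the chain above.

\section{Weak convergence of discrete-time BPS}\label{sec:results}

\subsection{Necessary and sufficient conditions}

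\begin{thm}\label{thm:main}
The following statements hold for inner and for outer reflections, and for every $\gamma\ge0$.
\begin{enumerate}
\item[(a)] Suppose that the BPS is well defined. Then the following are equivalent:
\begin{enumerate}
\item[(i)] with initial law $\rho$, $\zeta^{(\eps)}$ converges weakly to $Z$ in $D_\cZ[0,\infty)$ as $\eps\to0$;
\item[(ii)] $\rho P_t=\rho$ for all $t\ge0$;
\item[(iii)] for every $t>0$ and $\m$-almost every $z$,
\begin{equation}\label{eq:balance}
\pi(x)\exp\Big\{-\int_0^ta_+(\Phi_sz)\rd s\Big\}=\pi(x+tv)\exp\Big\{-\int_0^ta_-(\Phi_sz)\rd s\Big\}.
\end{equation}
\end{enumerate}
\item[(b)] Under these conditions, weak convergence holds for every initial law $\mu\ll\rho$. Moreover, for every $n$, the total variation distance between the law of $(\zeta^{(\eps)}(0),k_1,m_1,\dots,k_n,m_n)$ for the chain and the law of $(Z_0,\lfloor\tau_1/\eps\rfloor,m_1,\dots,\lfloor\tau_n/\eps\rfloor,m_n)$ for the BPS tends to zero.
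\item[(c)] If $\pi\in W^{1,1}_{\mathrm{loc}}(\R^d)$ and $\nabla\pi=-\pi b$ almost everywhere, then the BPS is well defined and (i)--(iii) hold. Conversely, if $\pi b\in L^1_{\mathrm{loc}}$, the BPS is well defined and (i) holds, then $\pi\in W^{1,1}_{\mathrm{loc}}(\R^d)$ and $\nabla\pi=-\pi b$.
\end{enumerate}
\end{thm}

Every $\pi\in W^{1,1}_{\mathrm{loc}}$ admits such a field $b$, because $\nabla\pi=0$ almost everywhere on $\{\pi=0\}$. Part (c) therefore contains \cite[Theorem 12]{VBDD}. It also covers all locally Lipschitz potentials, potentials with cusps such as $\sum_i|x_i|^{1/2}$, and compactly supported densities proportional to $(1-|x|^2)_+^\alpha$ with $\alpha>0$.

\begin{cor}\label{cor:tv}
Suppose that the BPS is well defined and (i)--(iii) hold. Then $P_t^*=\cS P_t\cS$ in $L^2(\rho)$. For every $\mu\ll\rho$, we have $\|\mu K^{\lfloor t/\eps\rfloor}-\mu P_t\|_{\mathrm{TV}}\to0$ uniformly on bounded time intervals. The convergence is uniform over all $t\ge0$ if $\|\mu P_t-\rho\|_{\mathrm{TV}}\to0$ as $t\to\infty$.
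\end{cor}

\subsection{Rate of convergence on path space}

The remaining results use the following condition. Any Lipschitz constant can be reduced to $1$ by rescaling space and time.
\begin{itemize}
\item[(\textbf{A1})] $\pi=e^{-U}$, the field $b=\nabla U$ is $1$-Lipschitz, and the reflections are inner.
\end{itemize}
For paths on $[0,T]$, let $d_T(y,y')=\inf_\varsigma\sup_{t\le T}\max\{|\varsigma(t)-t|,|y(\varsigma(t))-y'(t)|\}$ be the Skorokhod distance, where $\varsigma$ ranges over the increasing homeomorphisms of $[0,T]$.

\begin{thm}\label{thm:path}
Assume (A1) and $\int e^{c|v|}\psi(\rd v)<\infty$ for all $c$. Start both processes from $\rho$. For every $T>0$ there are constants $0<c_T\le C_T<\infty$, depending also on $d$, $\psi$ and $\gamma$, such that for all small $\eps$,
\[
c_T\,\eps\le\inf\E\big[1\wedge d_T(\zeta^{(\eps)},Z)\big]\le C_T\,\eps,
\]
where the infimum is over all couplings.
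\end{thm}

\subsection{Dependence on dimension and time}

For Gaussian velocities, the proof of Theorem~\ref{thm:path} gives a constant that is at least exponential in $T\sqrt d$. The next result replaces it by a polynomial for the law at a given time. We write $\|\cdot\|_p$ for the norm of $L^p(\rho)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\rho)$.
\begin{itemize}
\item[(\textbf{A2})] $\psi$ is the standard normal distribution, and $C_0\ge1$ and $\nu\in[0,\gamma]$ are such that $\|P_sF-\rho(F)\|_2\le C_0e^{-\nu s}\|F\|_2$ for all $F\in L^2(\rho)$ and $s\ge0$.
\end{itemize}
The choice $C_0=1$, $\nu=0$ is always allowed, so (A2) places no restriction on the target. Let $\mathcal W$ be the closure of $C_c^\infty(\R^d)$, regarded as functions of $x$, in the norm
\[
\|f\|_*=\|f\|_8+\|\nabla f\|_8+\|\nabla^2f\|_8.
\]
Here $\nabla^2f$ is measured in the Hilbert--Schmidt norm.

\begin{thm}\label{thm:poly}
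Assume (A1) and (A2). Let $\Lambda=\max(\sqrt d,\gamma)$, $\eps\le1/\Lambda$, $N\in\mathbb N$, $t=N\eps$ and
\[
\Theta=C_0^{1/2}\,(1+t\wedge\gamma^{-1})\,(1+t\wedge\nu^{-1}).
\]
There is a universal constant $C$ such that, for all $f,h\in\mathcal W$,
\begin{align}
\|K^Nf-P_tf\|_2&\le C\,\eps^{1/2}\Lambda^2\,\Theta\,\|f\|_*,\label{eq:strong}\\
|(h,K^Nf-P_tf)|&\le C\,\eps\,\Lambda^4\,\Theta^2\,\|f\|_*\|h\|_*.\label{eq:weak}
\end{align}
\end{thm}

Suppose both processes start from the law $h\rho$. Then \eqref{eq:weak} bounds the difference between their expectations of $f$ at time $t$. Their densities at that time are $\cS K^Nh$ and $\cS P_th$, so \eqref{eq:strong} bounds the total variation distance between their laws.

For $\gamma\le\sqrt d$, the factor $\Lambda^4\Theta^2$ can always be taken to be at most $d^2(1+t)^4$. It is bounded in time if $\nu>0$. For example, let $U\in C^2$ with $\kappa^{-1}I\le\nabla^2U\le I$, and take $\gamma=\sqrt{d/\kappa}$. Lu and Wang \cite[Theorem 1]{LW} show that (A2) holds with $\nu=c/\sqrt{\kappa d}$ and universal $c$ and $C_0$. The weak error is then at most $C\eps\,d^2\kappa(d+\kappa)\|f\|_*\|h\|_*$ at all times.

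The order of \eqref{eq:weak} in $\eps$ cannot be improved, even for a Gaussian target.

\begin{prop}\label{prop:sharp}
Assume (A1), $d\ge2$, $\gamma=0$, $\pi(|x|^8)<\infty$, and let $\psi$ be standard normal. Then the coordinates $x_i$ belong to $\mathcal W$. For every sufficiently small $t>0$ and all sufficiently large $N$, with $\eps=t/N$,
\[
\sum_{i=1}^d(x_i,K^Nx_i-P_tx_i)\ge\tfrac14(d-1)\,\rho(|a|)\,t^2\,\eps>0.
\]
\end{prop}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} shows that the discrete-time BPS needs no hypothesis for convergence beyond the validity of its limit. The quantitative results are narrower. They are proved only for inner reflections and Lipschitz gradients. Theorem~\ref{thm:poly} also uses the randomness of the speed, which prevents the step $\eps v$ from resonating with fine oscillations of $P_tf$. Its proof does not apply to velocities on a sphere.

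The order $\eps$ is optimal in Theorem~\ref{thm:path} and in \eqref{eq:weak}. We do not claim that the powers of $d$ and $t$, or the order $\eps^{1/2}$ in \eqref{eq:strong}, are optimal.

\appendix

\section{Proofs of weak convergence}\label{app:A}

In this appendix $\eps$ tends to zero along an arbitrary fixed sequence.

\subsection{Preliminary results}

The first lemma takes the place of continuity of $\lambda$ and $R$.

\begin{lem}\label{lem:lusin}
Let $\mu_0$ be a Borel measure on $\cZ$ that is finite on bounded sets. Let $Y_\eps,Y'_\eps$ be random variables whose laws are at most $\mu_0$, with $(Y'_\eps)$ tight and $Y_\eps-Y'_\eps\to0$ in probability. If Borel maps $F_\eps,F:\cZ\to\R^k$ satisfy $F_\eps\to F$ $\mu_0$-almost everywhere, then $F_\eps(Y_\eps)-F(Y'_\eps)\to0$ in probability.
\end{lem}

\begin{proof}
Given $\eta>0$, choose a ball that contains both variables with probability at least $1-\eta$ for small $\eps$. By the theorems of Egorov and Lusin, removing a set of $\mu_0$-measure at most $\eta$ from this ball leaves a compact set on which $F$ is uniformly continuous and $F_\eps\to F$ uniformly. Both variables lie in this compact set with probability at least $1-3\eta$.
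\end{proof}

The next lemma does not assume that the BPS is non-explosive.

\begin{lem}\label{lem:skel}
Suppose that $\rho$-almost every state is admissible and that (iii) holds. Start both processes from $\mu\ll\rho$. Then almost surely all $\tau_i$ are finite and all $Z_{t_i}$ are admissible. For every $n$ there are couplings with the following properties.
\begin{enumerate}
\item With probability tending to one, the initial states agree, the first $n$ marks agree, and $k_i=\lfloor\tau_i/\eps\rfloor$ for $i\le n$.
\item The differences between the states of the two processes just before, and just after, each of these events tend to zero in probability.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Reconstruction of the states.} On the space of sequences $(z_0,\tau_1,m_1,\dots,\tau_n,m_n)$, take the reference measure $\m\otimes(\rd\tau\otimes(\delta_*+\psi))^{\otimes n}$. It is equivalent to the probability measure $\mathbb Q$ under which the coordinates are independent, $z_0\sim\mathcal N(0,I)\otimes\psi$, $\tau_i$ is standard exponential and $m_i\sim(\delta_*+\psi)/2$. Put $k_i=\lfloor\tau_i/\eps\rfloor$, $z_0^\eps=z_0$ and
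\[
y_i=\Phi_{\tau_i}z_{i-1},\qquad y_i^\eps=\Phi_{\eps k_i}z^\eps_{i-1}.
\]
If $m_i=*$, set $z_i=Ry_i$ and $z_i^\eps=\Psi y_i^\eps$. Otherwise obtain $z_i$ and $z_i^\eps$ from $y_i$ and $y_i^\eps$ by replacing the velocity with $m_i$.

Under $\mathbb Q$, condition on the $\tau_i$ and on which marks equal $*$. All these states then have laws at most $\m$, because each operation preserves $\m$. Induction, using Lemma~\ref{lem:lusin} for the map $R$, gives
\begin{equation}\label{eq:states}
y_i^\eps\to y_i,\qquad z_i^\eps\to z_i\qquad\text{in $\mathbb Q$-probability}.
\end{equation}

\emph{The density for the BPS.} By \eqref{eq:balance}, $\pi(x)G_t(z)\le\pi(x+tv)$ for almost every $(z,t)$. Since $\pi$ is integrable along almost every line, $G_t(z)\to0$ as $t\to\infty$ for $\rho$-almost every $z$. The same inequality shows that the next event almost surely occurs in $\{\pi>0\}$. By induction, each $\tau_i$ is finite and the law of $Z_{t_i}$ is absolutely continuous with respect to $\rho$. Thus $Z_{t_i}$ is admissible. The first $n$ events have the probability density
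\[
\mathsf p=\frac{\rd\mu}{\rd\m}(z_0)\prod_{i=1}^ne^{-\gamma\tau_i}G_{\tau_i}(z_{i-1})\,\ell_i,
\]
where $\ell_i=\lambda(y_i)$ if $m_i=*$ and $\ell_i=\gamma$ otherwise. Almost everywhere on $\{\mathsf p>0\}$, all the $y_i$ and $z_i$ lie in $\{\pi>0\}$.

\emph{Transition probabilities of the chain.} Applying \eqref{eq:balance} repeatedly with $t=\eps$ gives, for almost every $z$,
\begin{equation}\label{eq:surv}
\prod_{j<k}p_1(\Phi_{j\eps}z)\ge\one_{\{\pi(x)>0\}}G_{k\eps}(z).
\end{equation}
If $z$ is admissible, then $G_\eps(z)>0$ for small $\eps$. So for $\rho$-almost every $z$ and small $\eps$, \eqref{eq:balance} shows that $s\mapsto a(\Phi_sz)$ is integrable on $(0,\eps)$ and that $\pi(x+\eps v)=\pi(x)\exp\{-\int_0^\eps a(\Phi_sz)\rd s\}$. Lebesgue's differentiation theorem along lines then gives $j_\eps/\eps\to\pi\lambda$ $\m$-almost everywhere; both sides vanish on $\{\pi=0\}$.

Let $m_i=*$, and apply Lemma~\ref{lem:lusin} at $y_i^\eps$ and at $\cS\Psi y_i^\eps=\cS z_i^\eps$. Since $\pi\lambda$ is invariant under $\cS R$,
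\begin{equation}\label{eq:bounce}
\eps^{-1}p_2(y_i^\eps)\to(\one_{\{\pi>0\}}\lambda)(y_i)\qquad\text{in $\mathbb Q$-probability}.
\end{equation}

\emph{Comparison of densities.} In the event sequence of the chain, replace $k_i$ by $\eps(k_i+\upsilon_i)$, where the $\upsilon_i$ are independent and uniform on $(0,1)$. Restricted to sequences of $n$ events without a reversal, the resulting law has a density $\mathsf p^\eps$. By \eqref{eq:surv},
\[
\mathsf p^\eps\ge\frac{\rd\mu}{\rd\m}(z_0)\prod_{i=1}^n(1-\eps\gamma)^{k_i+1}(\one_{\{\pi>0\}}G_{\tau_i})(z^\eps_{i-1})\,\ell_i^\eps,
\]
where $\ell_i^\eps=p_2(y_i^\eps)/\eps$ if $m_i=*$ and $\ell_i^\eps=\gamma$ otherwise. By \eqref{eq:states}, \eqref{eq:bounce} and Lemma~\ref{lem:lusin}, the right-hand side tends to $\mathsf p$ in $\mathbb Q$-probability. Dominated convergence gives $\int(\mathsf p-\mathsf p^\eps)_+\to0$. As in Scheff\'e's lemma, this is convergence in total variation, because $\int\mathsf p=1$.

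A maximal coupling now has the first property. The second follows from \eqref{eq:states}, since the law with density $\mathsf p$ is absolutely continuous with respect to $\mathbb Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{(iii) implies (i) and (b).}
The total variation statement is contained in Lemma~\ref{lem:skel}. When its coupling succeeds, the chain completes its $i$th event at time $\eps\sum_{j\le i}(k_j+1)$, which is within $i\eps$ of $t_i$. Take the piecewise linear time change that matches these times. Between events both processes move along straight lines, so after the time change their uniform distance on $[0,t_n]$ tends to zero in probability. Since $t_n\to\infty$ almost surely, weak convergence follows.

\paragraph{(i) implies (ii).}
The event times of $Z$ have no atoms, so $\zeta^{(\eps)}(t)$ converges in law to $Z_t$ for every $t$. The law of $\zeta^{(\eps)}(t)$ is $\rho$.

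\paragraph{(ii) implies (iii).}
Let $Z_0\sim\rho$. Since $\lambda\circ R=a_-$, the compensation formula gives, for Borel $H\ge0$,
\[
\E\sum_{i\ge1}H(t_i,Z_{t_i})=\int_0^\infty\!\!\int(a_-(z)+\gamma)H(s,z)\,\rho(\rd z)\,\rd s.
\]
Decompose the law of $Z_t$ according to the last event before $t$, and compare densities at $\Phi_tz$. Write $\pi_s=\pi(x+sv)$ and $a_\pm(s)=a_\pm(\Phi_sz)$. For almost every $(z,t)$ we obtain
\[
\pi_t=\pi_0\,e^{-\int_0^t(a_++\gamma)}+\int_0^t(a_-(s)+\gamma)\,\pi_s\,e^{-\int_s^t(a_++\gamma)}\,\rd s.
\]
Suppose $\pi_0>0$. On the interval where $G_t(z)>0$, the function $y(t)=\pi_t\exp\int_0^t(a_++\gamma)$ is finite and satisfies $y(t)=\pi_0+\int_0^t(a_-+\gamma)y$ almost everywhere. As $y\ge\pi_0$, the function $a_-$ is locally integrable there, and so $y(t)=\pi_0\exp\int_0^t(a_-+\gamma)$.

This proves \eqref{eq:balance} for almost every $(z,t)$ at which its left-hand side is positive. The map $z\mapsto\cS\Phi_tz$ exchanges the two sides, so \eqref{eq:balance} holds for almost every $(z,t)$. Finally, the set of $t$ for which it holds $\m$-almost everywhere is closed under addition. Having full measure, this set is all of $(0,\infty)$.

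\paragraph{Part (c), sufficiency.}
Fix $t$. For almost every $z$, the function $s\mapsto\pi(x+sv)$ has a locally absolutely continuous version $\pi_s$. This version satisfies $\pi_s'=-a(\Phi_sz)\pi_s$ and takes the given values at $s=0$ and $s=t$. If $\pi_s>0$ on $[0,t]$, integrating $(\log\pi_s)'$ gives \eqref{eq:balance}.

If $\pi_0>0$ and $s_0$ is the first zero of $\pi_s$, then $G_s(z)\le\pi_s/\pi_0\to0$ as $s\uparrow s_0$. Hence the left-hand side of \eqref{eq:balance} vanishes whenever $\pi_s$ has a zero in $[0,t]$, and by symmetry so does the right-hand side. This proves (iii). It also shows that $\rho$-almost every state is admissible, so Lemma~\ref{lem:skel} applies.

It remains to exclude explosion. Let $B=\{|x|<r,|v|<r\}$. Let $A_n$ be the event that $t_n<T$ and that the states just before the first $n$ events lie in $B$. Lemma~\ref{lem:skel}, Markov's inequality and stationarity of the chain give
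\[
n\,\mathbb P(A_n)\le(T+1)\limsup_{\eps\to0}\Big(\gamma+\frac1\eps\int_Bj_\eps\,\rd\m\Big)\le(T+1)\Big(\gamma+r\int_{|x|<r+1}|\nabla\pi|\,\rd x\Big).
\]
Thus $\mathbb P(\bigcap_nA_n)=0$. There are only finitely many refreshments before time $T$, so the speed and the position stay bounded. An explosion before $T$ would therefore imply $\bigcap_nA_n$ for some integer $r$.

\paragraph{Part (c), necessity.}
Let $\varphi\in C_c^\infty(\R^d)$ and $F(z)=\varphi(x)v_j\one_{\{|v|\le r\}}$, with $r$ so large that $c=\int_{|v|\le r}v_1^2\,\psi(\rd v)>0$. Every term of $\cL F$ is $\rho$-integrable, so (ii) and Dynkin's formula give $\rho(\cL F)=0$. By isotropy, $\int_{|v|\le r}a_+\,(R(x)v-v)\,\psi(\rd v)=-c\,b(x)$. Hence $\int(\partial_j\varphi-b_j\varphi)\pi\,\rd x=0$, which says that $\partial_j\pi=-\pi b_j$ in the sense of distributions. \qed

\subsection{Proof of Corollary~\ref{cor:tv}}

Let $t_\eps\to t$. Use the couplings of Lemma~\ref{lem:skel} with $\mu=\rho$, letting $n$ tend to infinity sufficiently slowly. Then $\zeta^{(\eps)}(t_\eps)-Z_{t_\eps}\to0$ in probability, and both variables have law $\rho$. For bounded Borel $F$, Lemma~\ref{lem:lusin} gives
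\[
\|K^{\lfloor t_\eps/\eps\rfloor}F-P_{t_\eps}F\|_1\le2\|F\|_\infty\mathbb P(\zeta^{(\eps)}(0)\ne Z_0)+\E|F(\zeta^{(\eps)}(t_\eps))-F(Z_{t_\eps})|\to0.
\]
By density, the left-hand side tends to zero for all $F\in L^1(\rho)$.

Passing to the limit in \eqref{eq:skew} yields $P_t^*=\cS P_t\cS$. If $\mu=h\rho$, the densities of $\mu K^n$ and $\mu P_t$ are therefore $\cS K^n\cS h$ and $\cS P_t\cS h$. This proves locally uniform convergence in total variation. The last assertion follows because $\|\mu K^n-\rho\|_{\mathrm{TV}}$ is non-increasing in $n$. \qed

\section{Proofs of the error bounds}\label{app:B}

We assume (A1) throughout. By Theorem~\ref{thm:main} and Corollary~\ref{cor:tv}, $P_t$ is a contraction on every $L^p(\rho)$ and $P_t^*=\cS P_t\cS$.

\subsection{Preliminary calculations}

Integrating the divergence of $|\nabla U|^{2k-2}e^{-U}\nabla U$ gives
\begin{equation}\label{eq:moments}
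\pi(|\nabla U|^{2k})\le(d+2k-2)\,\pi(|\nabla U|^{2k-2}),\qquad k\ge1.
\end{equation}
To justify this inductively, insert the square of a cutoff function and bound the extra term by the Cauchy--Schwarz inequality.

Let $\Delta=U(x+\eps v)-U(x)$. Since $|a\circ\Phi_s-a|\le|s||v|^2$, we have
\begin{equation}\label{eq:Delta}
|\Delta-\eps a|\le\tfrac12\eps^2|v|^2,\qquad|\Delta-\eps\,a\circ\Phi_\eps|\le\tfrac12\eps^2|v|^2.
\end{equation}
Thus $q=1-p_1=1-e^{-\Delta_+}$ is within $\frac12\eps^2(|v|^2+a^2)$ of $\eps\lambda$. As $p_2=\min(q,q\circ\cS R)$ and $a\circ\cS R=a$,
\begin{equation}\label{eq:p}
|1-p_1-\eps\lambda|+|p_2-\eps\lambda|+p_3\le2\eps^2(|v|^2+a^2).
\end{equation}

Finally, suppose $\nabla U(x)$ and $\nabla U(y)$ are nonzero. Then $\|R(x)-R(y)\|$ is twice the sine of the angle between them, and so
\begin{equation}\label{eq:R}
|\nabla U(x)|\,\|R(x)-R(y)\|\le2|x-y|.
\end{equation}

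\subsection{Proof of Theorem~\ref{thm:path}}

With probability tending to one, the first move of the chain is a jump of size $\eps|v|$ in position. The position of the BPS is continuous, so on this event $d_T\ge\eps|v|/2$. This gives the lower bound.

For the upper bound, let $\eps\le1$ and match step $k+1$ of the chain with the time cell $(k\eps,(k+1)\eps]$, for $k<\lceil T/\eps\rceil$. Use the same initial state $(x_0,v_0)$. Couple the refreshments so that their numbers and new velocities agree in every cell. This fails with probability at most $(\eps\gamma)^2$ per cell, hence $O(\eps)$ in total. From now on we condition on the initial state and on the refreshments, and assume that they agree.

Let $n_0$ be the number of refreshments of the BPS in $[0,T+1]$. Let $r$ be the maximum of $1$ and its speeds in that interval, and set $B=r(1+|\nabla U(x_0)|+r(T+1))$. Along both paths, $B$ bounds $r$, $|\nabla U|$ and $|a|$.

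Consider a cell that begins with the chain at $z$ and the BPS at $z'$. If it contains a refreshment, declare a failure when the BPS also bounces in it. This has probability at most $\eps B$.

In any other cell, the BPS has no bounce with probability $1-\eps\lambda(z')+O(\eps^2B^2)$ and exactly one with probability $\eps\lambda(z')+O(\eps^2B^2)$. By \eqref{eq:p}, we can couple the processes so that one of three things happens:
\begin{itemize}
\item neither process has an event;
\item both bounce once, which has probability at most $\eps\lambda(z)$;
\item the coupling fails, which has probability at most
\[
\eps|\lambda(z)-\lambda(z')|+C\eps^2B^2\le\eps B(|x-x'|+|v-v'|)+C\eps^2B^2.
\]
\end{itemize}
After a failure the processes run independently.

A joint bounce increases $|x-x'|$ by at most $\eps r$. By \eqref{eq:R}, it increases $|v-v'|$ by at most $2r(|x-x'|+\eps r)/|\nabla U(x)|$. Its probability is at most $\eps r|\nabla U(x)|$, which cancels this denominator.

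Let $\xi_k$ and $\eta_k$ be the conditional expectations of the largest position error and the largest velocity error, over the grid times up to $k\eps$ that precede any failure. Let $\iota_k$ be the indicator of a refreshment in the next cell. Then
\[
\xi_{k+1}\le\xi_k+\eps\eta_k+\eps^2rB+\eps r\iota_k,\qquad\eta_{k+1}\le\eta_k+2\eps r^2(\xi_k+\eps r).
\]
So $y_k=2r\xi_k+\eta_k$ satisfies $y_{k+1}\le(1+2\eps r)y_k+4\eps^2B^3+2\eps B^2\iota_k$, with $y_0=0$. Solving this recursion and summing the failure probabilities gives
\begin{equation}\label{eq:gronwall}
\xi_k+\eta_k+\mathbb P(\text{failure in the first $k$ cells})\le C'_T\,\eps\,(k\eps+n_0)B^4e^{2r(T+1)}.
\end{equation}
The variables $n_0$, $B$ and $e^r$ have moments of all orders, by \eqref{eq:moments} and the assumption on $\psi$. Hence the right-hand side has expectation $O(\eps)$.

An event in the last cell also has probability $O(\eps)$. If there is no such event and no failure, take the piecewise linear homeomorphism of $[0,T]$ that sends each event time of $Z$ to the right end of its cell. It moves no point by more than $\eps$. It shows that $d_T$ is at most $3\eps r$ plus the largest position and velocity errors at grid times. This proves the upper bound. \qed

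\subsection{Regularity of the semigroup}\label{sec:reg}

In Sections~\ref{sec:reg}--\ref{sec:poly} we work under the hypotheses of Theorem~\ref{thm:poly}. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $O(\cdot)$ refers to the norm $\|\cdot\|=\|\cdot\|_2$. Put
\[
\delta=\eps\Lambda\le1,\qquad w=\Lambda+|v|+|a|,\qquad\beta=C_0^{1/2}(1+t\wedge\gamma^{-1}),\qquad\beta_s=\beta e^{-\nu s/2}.
\]
The weight $w$ is invariant under $R$ and $\cS$, and $|w\circ\Phi_s-w|\le|s||v|^2$. Given $x$, the variable $a$ is $\mathcal N(0,|\nabla U(x)|^2)$. So by \eqref{eq:moments}, $\|w\|_p+\||v|^2-d\|_p\le C_p\Lambda$ for every $p<\infty$.

Define the operators
\[
W_sF=\Big(\frac{\pi\circ\Phi_s}{\pi}\Big)^{1/2}F\circ\Phi_s,\qquad\cC F=-\tfrac12|a|F+\lambda RF+\gamma(\Pi F-F).
\]
The $W_s$ form a unitary group on $L^2(\rho)$. With derivatives taken in the sense of distributions, let
\[
DF=\langle v,\nabla_vF\rangle,\qquad\cD F=DF+\tfrac12(d-|v|^2)F,\qquad[F]=\|F\|+\Lambda^{-1}\|\cD F\|.
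\]
The derivative $D$ is useful because, between refreshments, a change of speed is only a change of time.

\begin{lem}\label{lem:reg}
Let $f$ be the sum of a constant and a function in $C_c^\infty(\R^d)$, with $\pi(f)=0$ and $\|f\|_*\le2$. Let $u_s=P_sf$. For $s\le t$, $y\in\{u_s,\Lambda^{-1}\partial_su_s\}$ and $\omega\in\{1,w/\Lambda,|v|^2/\Lambda^2\}$,
\begin{equation}\label{eq:reg}
\|y\|_4\lesssim\beta_s,\qquad[\omega\,\cC y]\lesssim\Lambda\beta_s.
\end{equation}
Moreover, for $0\le r\le\eps$ and $s+r\le t$,
\begin{equation}\label{eq:duhamel}
u_{s+r}=W_ru_s+\int_0^rW_{r'}\,\cC u_{s+r-r'}\,\rd r',\qquad\|w(W_r-I)u_s\|\lesssim\delta\Lambda\beta_s.
\end{equation}
\end{lem}

\begin{proof}
Write $P^0$ and $\cL_0$ for the semigroup and the generator with $\gamma=0$. Let $F$ be either $f$ or $\Lambda^{-1}\cL f=\Lambda^{-1}\langle v,\nabla f\rangle$. It is centred, and homogeneous in $v$ of degree $k\in\{0,1\}$. With $\mathsf n=\nabla U/|\nabla U|$,
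\[
\cL_0\langle v,\nabla f\rangle=\langle v,\nabla^2f\,v\rangle-2\langle v,\mathsf n\rangle_+^2\langle\nabla U,\nabla f\rangle.
\]
Gaussian moment bounds and \eqref{eq:moments} therefore give $\|F\|_4+\|\cL_0F\|_4+\|\cL F\|_4\lesssim1$ in both cases.

By Dynkin's formula, $y_s=P_sF$ is continuously differentiable in $L^4(\rho)$, with $y'_s=P_s\cL F$. The same holds for $P^0$. Thus $y_s$ is $u_s$ or $\Lambda^{-1}\partial_su_s$. Interpolating between (A2) and the trivial bound on $L^\infty$ gives
\[
\|y_s\|_4+\|y_s'\|_4\lesssim C_0^{1/2}e^{-\nu s/2}.
\]

Without refreshment, multiplying the initial velocity by $c>0$ makes the particle traverse the same random path $c$ times as fast. Conditioning on the first refreshment, we obtain
\[
y_s(x,cv)=c^ke^{-\gamma s}P^0_{cs}F(x,v)+\int_0^{cs}\frac\gamma c\,e^{-\gamma r/c}\,P_r^0\Pi y_{s-r/c}(x,v)\,\rd r.
\]
The right-hand side is differentiable in $c$ as an element of $L^4(\rho)$. At $c=1$ this gives
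\[
Dy_s=e^{-\gamma s}P_s^0\big(kF+s\cL_0F+\gamma s\Pi F\big)+\int_0^s\gamma e^{-\gamma r}P_r^0\Pi\big\{(\gamma r-1)y_{s-r}+ry'_{s-r}\big\}\rd r.
\]
Since $\nu\le\gamma$, we have $e^{-\gamma r}e^{-\nu(s-r)/2}\le e^{-\gamma r/2}e^{-\nu s/2}$ for $r\le s$. Hence $\|Dy_s\|_4\lesssim\beta_s$.

The operator $D$ commutes with $R$. Also $D\Pi=0$, $D|a|=|a|$, $D\lambda=\lambda$ and $|D\omega|\le2\omega$. In particular,
\[
D\cC y=(-\tfrac12|a|+\lambda R)(y+Dy)-\gamma Dy.
\]
H\"older's inequality and the moment bounds above now give \eqref{eq:reg}.

Conditioning on the first event shows that $r\mapsto u_{s-r}(\Phi_rz)$ is absolutely continuous. Its derivative is $-\{\lambda(R-I)+\gamma(\Pi-I)\}u_{s-r}$, evaluated at $\Phi_rz$. Since $\frac12a-\lambda=-\frac12|a|$, the derivative of $W_ru_{s-r}(z)$ is $-W_r\cC u_{s-r}(z)$. This is the identity in \eqref{eq:duhamel}. The inequality follows from this identity and \eqref{eq:reg}, using $\|u_{s+r}-u_s\|_4\lesssim\delta\beta_s$ and
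\begin{equation}\label{eq:wW}
\|wW_rF\|\le\|wF\|+|r|\,\||v|^2F\|.\qedhere
\end{equation}
\end{proof}

\subsection{Resonances with the grid}

Let
\[
M=\frac1\eps\int_0^\eps W_r\,\rd r,\qquad\Gamma=(1+\delta-W_\eps)^{-1}(I-M).
\]
The operator $I-M$ measures the error made by moving events onto the grid. The operator $\Gamma$ accumulates this error along a straight line. Its norm is of order $1/\delta$, because of spatial frequencies $\xi$ for which $e^{i\eps\langle\xi,v\rangle}$ is close to $1$. For each $\xi$, only a thin set of speeds resonates in this way, and the next lemma exploits this.

The argument uses the generator of dilations as in Mourre's commutator method \cite{Mourre}. It is related to averaging lemmas for time-discretized transport \cite{BD}, and to those that use regularity in the velocity \cite{JP}.

\begin{lem}\label{lem:res}
Whenever the right-hand sides are finite and $[F]<\infty$,
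\begin{align}
\|\Gamma F\|&\lesssim\eps^{-1/2}[F],\label{eq:G1}\\
|(H,(I-M)\Gamma F)|&\lesssim\Lambda^{3/2}[H]\,[F],\label{eq:G2}\\
\|w\Gamma F\|&\lesssim\eps^{-1/2}\big([wF]+\Lambda^{-1}[|v|^2F]\big).\label{eq:G3}
\end{align}
\end{lem}

\begin{proof}
Let $\hat F(\xi,v)$ be the unitary Fourier transform in $x$ of $\sqrt{\pi(x)\psi(v)}\,F(x,v)$, where $\psi(v)$ is the normal density. Put $\theta=\eps\langle\xi,v\rangle$. In this representation $W_\eps$ and $M$ are multiplication by $e^{i\theta}$ and by $\mathsf m(\theta)=(e^{i\theta}-1)/(i\theta)$. The operator $\cD$ becomes $\langle v,\nabla_v\rangle+d/2$, the skew-adjoint generator of dilations in $v$.

We have $|1-e^{i\theta}|\le|1+\delta-e^{i\theta}|$ and $|1-\mathsf m(\theta)|\le|\theta|/2$. Hence $(1-\mathsf m)/(1+\delta-e^{i\theta})$ is bounded for $|\theta|\le1$, and $\mathsf m/(1+\delta-e^{i\theta})$ is bounded for $|\theta|>1$. It follows that the multipliers of $\Gamma$ and of $(I-M)\Gamma$ each differ by a universally bounded function from
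\begin{equation}\label{eq:symbol}
\one_{\{|\theta|>1\}}k_\delta(\theta),\qquad k_\delta(\theta)=\sum_{j\ge1}(1+\delta)^{-j-1}e^{ij\theta}.
\end{equation}

Below, ``periodic'' means having the period of $e^{i\theta}$, and $\operatorname{av}$ denotes the mean over a period. Let $k$ be continuous and periodic with $\operatorname{av}k=0$, and let $J$ be a primitive of $k$. Set $\chi(\theta)=\int_0^\theta\one_{\{|s|>1\}}k(s)s^{-1}\rd s$. Integration by parts in $s$ gives
\begin{equation}\label{eq:chi}
|\chi(\theta)|\lesssim\one_{\{|\theta|>1\}}|J(\theta)|+|J(1)|+|J(-1)|+\operatorname{av}|J|.
\end{equation}
Since $D\theta=\theta$, we have $D\chi(\theta)=\one_{\{|\theta|>1\}}k(\theta)$. Skew-adjointness of $\cD$ then yields
\begin{equation}\label{eq:mourre}
\Big|\iint_{|\theta|>1}k(\theta)\hat F\,\overline{\hat H}\,\rd\xi\,\rd v\Big|\le\|\cD F\|\,\|\chi\hat H\|_{L^2}+\|\cD H\|\,\|\chi\hat F\|_{L^2}.
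\end{equation}

Let $g\ge0$ be continuous and periodic. The function $k=g-\operatorname{av}g$ has a primitive with $|J|\lesssim\operatorname{av}g$. Taking $H=F$ in \eqref{eq:mourre} gives
\begin{equation}\label{eq:average}
\iint_{|\theta|>1}g(\theta)|\hat F|^2\lesssim(\operatorname{av}g)\,\|F\|\,(\|F\|+\|\cD F\|)\le(\operatorname{av}g)\,\Lambda[F]^2.
\end{equation}
Since $\operatorname{av}|k_\delta|^2\le1/\delta$ and $\Lambda/\delta=1/\eps$, this proves \eqref{eq:G1}.

Next take $k=k_\delta$, with the primitive
\[
J(\theta)=\sum_{j\ge1}\frac{e^{ij\theta}}{ij(1+\delta)^{j+1}}=\frac{i}{1+\delta}\log\Big(1-\frac{e^{i\theta}}{1+\delta}\Big).
\]
Here $\operatorname{av}|J|^2\le2$ and $|J(\pm1)|\lesssim1$. By \eqref{eq:chi}, and by \eqref{eq:average} with $g=|J|^2$, we get $\|\chi\hat F\|_{L^2}\lesssim\Lambda^{1/2}[F]$. The same holds for $H$. Now \eqref{eq:symbol} and \eqref{eq:mourre} give \eqref{eq:G2}.

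Finally, let $\varphi=\Gamma F$. The Neumann series and \eqref{eq:wW} show that $w\varphi\in L^2(\rho)$, and
\[
(1+\delta-W_\eps)(w\varphi)=(I-M)(wF)+\{M(wF)-wMF\}+(w-w\circ\Phi_\eps)W_\eps\varphi.
\]
Multiplication by $|v|^2$ commutes with every $W_r$. So the last two terms have norms at most $\eps\||v|^2F\|$ and $\eps\|\Gamma(|v|^2F)\|$. Apply $(1+\delta-W_\eps)^{-1}$, whose norm is at most $1/\delta$, to obtain
\[
\|w\varphi\|\le\|\Gamma(wF)\|+\Lambda^{-1}\big(\||v|^2F\|+\|\Gamma(|v|^2F)\|\big).
\]
Together with \eqref{eq:G1}, this gives \eqref{eq:G3}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{sec:poly}

Adding constants to $f$ or $h$ does not change the errors. By density and homogeneity, we may therefore assume that both functions satisfy the hypotheses of Lemma~\ref{lem:reg}. In this section we write $u_n$ for $P_{n\eps}f$ and $\beta_n$ for $\beta_{n\eps}$, and we set
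\[
g_n=\cC u_n,\qquad r_n=Ku_n-u_{n+1},\qquad e_n=K^nf-u_n.
\]
Then $e_0=0$ and $e_{n+1}=Ke_n+r_n$. Since $\eps\nu\le1$,
\begin{equation}\label{eq:sum}
\beta+\eps\sum_{n<N}\beta_n\lesssim\Theta.
\end{equation}

\paragraph{The local error.}
We have $p_1\,F\circ\Phi_\eps=e^{-|\Delta|/2}W_\eps F$. Hence
\[
K=c_1W_\eps+c_2R+c_3\cS+\eps\gamma\Pi,\qquad(c_1,c_2,c_3)=(1-\eps\gamma)(e^{-|\Delta|/2},p_2,p_3).
\]
Put $c_0=c_1-1+\eps(\gamma+\frac12|a|)$. By \eqref{eq:Delta} and \eqref{eq:p},
\[
|c_0|+|c_2-\eps\lambda|+c_3\lesssim\eps^2w^2.
\]
As $c_1,c_2,c_3\in[0,1]$, this implies $1-c_1+c_2+c_3\lesssim\eps w$. The second estimate in \eqref{eq:Delta} similarly gives $1-c_1\lesssim\eps\,w\circ\Phi_\eps$. Since $(w\circ\Phi_\eps)W_\eps F=W_\eps(wF)$, we conclude that
\begin{equation}\label{eq:KW}
\|(K-W_\eps)F\|\lesssim\eps\|wF\|.
\end{equation}

By Lemma~\ref{lem:reg},
\[
(K-W_\eps-\eps\cC)u_n=(c_1-1)(W_\eps-I)u_n+c_0u_n+(c_2-\eps\lambda)Ru_n+c_3\cS u_n=O(\delta^2\beta_n).
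\]
The same lemma gives $u_{n+1}=W_\eps u_n+\eps Mg_n+O(\delta^2\beta_n)$. Subtracting, we find for $n<N$
\begin{equation}\label{eq:local}
r_n=\eps(I-M)g_n+O(\delta^2\beta_n).
\end{equation}

\paragraph{The bound in $L^2$.}
Lemma~\ref{lem:reg} does not make $(I-M)g_n$ small, so we sum the first term of \eqref{eq:local} by means of the corrector $\varphi_n=\eps\Gamma g_n$. By \eqref{eq:reg}, \eqref{eq:G1} and \eqref{eq:G3},
\begin{equation}\label{eq:phi}
\|\varphi_n\|+\Lambda^{-1}\|w\varphi_n\|\lesssim\eps^{1/2}\Lambda\beta_n,\qquad\|\varphi_{n+1}-\varphi_n\|\lesssim\delta\,\eps^{1/2}\Lambda\beta_n.
\end{equation}
The second bound uses \eqref{eq:reg} for the time derivative, which gives $[g_{n+1}-g_n]\lesssim\delta\Lambda\beta_n$.

By the definition of $\Gamma$,
\[
\eps(I-M)g_n=\varphi_{n+1}-K\varphi_n+\big\{\delta\varphi_n+(K-W_\eps)\varphi_n+\varphi_n-\varphi_{n+1}\big\}.
\]
Combining this with \eqref{eq:KW}--\eqref{eq:phi} and $\delta\le\eps^{1/2}\Lambda$, we obtain
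\begin{equation}\label{eq:tele}
r_n=\varphi_{n+1}-K\varphi_n+\varrho_n,\qquad\|\varrho_n\|\lesssim\eps^{3/2}\Lambda^2\beta_n.
\end{equation}
Therefore
\[
e_n=\varphi_n-K^n\varphi_0+\sum_{j<n}K^{n-1-j}\varrho_j.
\]
Since $K$ is a contraction, \eqref{eq:sum} gives
\begin{equation}\label{eq:e}
\max_{n\le N}\|e_n\|+\sum_{n<N}\|\varrho_n\|\lesssim\eps^{1/2}\Lambda^2\Theta.
\end{equation}
This proves \eqref{eq:strong}.

\paragraph{The weak error.}
We double the order by duality, as in the Aubin--Nitsche argument for finite elements \cite{Nitsche}. Define $\tilde u_m$, $\tilde g_m$, $\tilde r_m$ and $\tilde e_m$ by carrying out the constructions above with $h$ in place of $f$, and then applying $\cS$. By \eqref{eq:skew},
\[
(K^*)^mh=\tilde u_m+\tilde e_m,\qquad\tilde e_{m+1}=K^*\tilde e_m+\tilde r_m,\qquad\tilde e_0=0.
\]
We have $\cS M\cS=M^*$, and $\cS$ commutes with $\cD$. So \eqref{eq:reg}, \eqref{eq:duhamel} and \eqref{eq:local} give, for $m<N$,
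\[
[\tilde g_m]\lesssim\Lambda\beta,\qquad\|(I-M^*)\tilde u_m\|\lesssim\delta\beta,\qquad\tilde r_m=\eps(I-M^*)\tilde g_m+O(\delta^2\beta).
\]

Write $m=N-1-n$, so that $(h,e_N)=\sum_{n<N}(\tilde u_m+\tilde e_m,r_n)$. Insert \eqref{eq:tele} in the terms containing $\tilde e_m$ and sum by parts. This gives
\begin{equation}\label{eq:dual}
(h,e_N)=\sum_{n<N}(\tilde e_m,\varrho_n)-(\tilde e_N,\varphi_0)+\sum_{n<N}(\tilde u_m,r_n)+\sum_{n<N}(\tilde r_m,\varphi_n).
\end{equation}
The first two terms are $\lesssim\eps\Lambda^4\Theta^2$ in absolute value, by \eqref{eq:phi} and by \eqref{eq:e} applied to $f$ and to $h$. For the third, \eqref{eq:local} gives
\[
|(\tilde u_m,r_n)|\lesssim\eps\|(I-M^*)\tilde u_m\|\,\|g_n\|+\delta^2\beta\beta_n\lesssim\eps^2\Lambda^2\beta\beta_n.
\]
For the fourth, \eqref{eq:G2} gives
\[
|(\tilde r_m,\varphi_n)|\lesssim\eps^2|(\tilde g_m,(I-M)\Gamma g_n)|+\delta^2\beta\|\varphi_n\|\lesssim\eps^2\Lambda^{7/2}\beta\beta_n.
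\]
By \eqref{eq:sum}, the last two sums in \eqref{eq:dual} are also $\lesssim\eps\Lambda^4\Theta^2$. This proves \eqref{eq:weak}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

A cutoff argument shows that $x_i\in\mathcal W$. In this proof constants may depend on the target, and $o(1)$ denotes a quantity that tends to zero as $t\to0$, uniformly in $N$ and in $j<N$. Inner products of vector-valued functions are summed over components.

Let $Y_j$ and $Y_j'$ be the position increments, over $[j\eps,(j+1)\eps]$, of the stationary chain and of the stationary BPS. Then
\begin{equation}\label{eq:msd}
2\sum_i(x_i,K^Nx_i-P_tx_i)=\E\Big|\sum_{j<N}Y'_j\Big|^2-\E\Big|\sum_{j<N}Y_j\Big|^2.
\end{equation}
The velocity autocorrelation $c(s)=(v,P_sv)$ is continuously differentiable. With $\mathsf n=\nabla U/|\nabla U|$, we have $c'(0)=(v,\cL v)=-\rho(|a|\langle v,\mathsf n\rangle^2)$. So for $j\ge1$,
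\[
\E\langle Y_0',Y_j'\rangle=\int_0^\eps\!\!\int_0^\eps c(j\eps+s'-s)\,\rd s\,\rd s'=\eps^2c((j-1)\eps)-\eps^3\{\rho(|a|\langle v,\mathsf n\rangle^2)+o(1)\}.
\]

For the chain, the identity $(\pi p_1)\circ\Phi_{-\eps}=(\pi p_1)\circ\cS$ and \eqref{eq:p} give
\begin{align*}
\E\langle Y_0,Y_j\rangle&=\eps^2\big((\cS p_1)v,K^{j-1}(p_1v)\big)\\
&=\eps^2(v,K^{j-1}v)-\eps^3(a_-v,K^{j-1}v)-\eps^3(v,K^{j-1}(a_+v))+O(\eps^4).
\end{align*}
Estimate \eqref{eq:gronwall}, with $n_0=0$ and $T=1$, shows that $(v,K^{j-1}v)=c((j-1)\eps)+O(\eps t)$. The chain has an event before time $t$ with probability $O(t)$. The functions $F=v$ and $F=a_+v$ are continuous and lie in $L^4(\rho)$, so stationarity gives $\|K^{j-1}F-F\|_2=o(1)$ for both. Thus
\[
\E\langle Y_0,Y_j\rangle=\eps^2c((j-1)\eps)-\eps^3\{\rho(|a||v|^2)+o(1)\}.
\]

Given $x$, the component of $v$ orthogonal to $\mathsf n$ is independent of $a$. Hence for $j\ge1$,
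\[
\E\langle Y'_0,Y'_j\rangle-\E\langle Y_0,Y_j\rangle=\eps^3\{(d-1)\rho(|a|)+o(1)\}.
\]
For $j=0$, both expectations equal $\eps^2d+O(\eps^3)$. By stationarity, the right-hand side of \eqref{eq:msd} is therefore
\[
\eps t^2\{(d-1)\rho(|a|)+o(1)+O(1/N)\}.
\]
Finally $\rho(|a|)>0$, because $U$ is not constant. The claim follows. \qed

\end{document}
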